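# Polynomial-Time Empirical Quantizer Design for Noisy Channels: Sharp Guarantees Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what can be guaranteed, over all channels, by a vector quantizer designed in polynomial time from training data and a channel transition matrix. Let a bounded source have variance $\sigma^2$, and let $D^*$ be the least mean-squared error attainable over the channel. A polynomial-time design using $O(\log(1/\epsilon))$ noiseless side bits is shown to come within $\epsilon$ of the distortion $\sigma^2\Phi(D^*/\sigma^2)$, or below it, up to a term $O(\sqrt{\log m/m})$ for $m$ training vectors. Here $\Phi$ is the inverse of $t+(1-t)\ln(1-t)$. Under the randomized exponential time hypothesis, no point of this curve can be improved, even for a known memoryless source. For a fixed $k$-dimensional source with bounded density and bounded support, a design without side bits attains distortion of order $(D^*)^{1/3}$ if $k=1$ and $(D^*)^{1/2}$ if $k\ge2$, given enough training data. Under the same hypothesis, both exponents are the best possible. Both designs use separate source and channel codes.**

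***Index Terms*—Empirical vector quantizer design, channel noise, joint source-channel coding, separation, hardness of approximation.**

## I. INTRODUCTION

A quantizer whose index crosses a noisy channel must compress the source and protect it at the same time. The standard design methods are local. They include the channel-optimized Lloyd iteration [1], [2] and searches over index assignments [2], [3]. Numerical lower bounds are available for index assignment [4], but these give no general guarantee on the distortion that a design method will reach.

Linder, Lugosi, and Zeger [5] studied the statistical side of the problem. For a bounded source and an arbitrary discrete channel, they showed that minimizing the distortion on $m$ training vectors gives a quantizer within $O(\sqrt{\log m/m})$ of the optimum. They also pointed out that this minimization is infeasible, and asked for a corresponding analysis of feasible methods. Their example was the consistency theorem of Sabin and Gray [6], which concerns fixed points of the Lloyd algorithm. The underlying question is how much distortion must be given up for the sake of feasibility.

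Each half of the problem is well understood by itself. For a noiseless channel, the optimal distortion can be approximated within a constant factor [7], and linear programming comes arbitrarily close to it if the codebook may be enlarged [8]. For channel coding, Barman and Fawzi [9] proved that the best polynomial-time approximation factor for the success probability is $1-1/e$ unless P = NP, and that the loss becomes arbitrarily small when a few bits of rate are given up. Their work, which rounds the linear program of [10], [11], is the closest to ours. For broadcast channels, hardness has been shown in a query model [12]. For joint source-channel coding there are nonasymptotic bounds [13], [14], high-resolution bounds [15], and analyses of layered codes for fading channels [16]. We know of no earlier approximation threshold for quantizer design over general channels.

We find that the joint problem behaves differently from both of its halves. A few extra bits do not close the gap between feasible and optimal design, and the gap that remains can be computed exactly. For example, if the optimal signal-to-noise ratio is 20 dB, then polynomial-time design with a constant number of side bits can guarantee about 8.6 dB. Under the exponential time hypothesis (ETH), it cannot guarantee more. The negative results concern the worst channel matrix. They make no claim about a particular channel such as the binary symmetric one.

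Section II gives the definitions. In Section III, Theorem 1 establishes the guarantee $\sigma^2\Phi(D^*/\sigma^2)$, to any fixed accuracy, for all bounded sources and all channels, using a constant number of side bits. Its convergence rate in $m$ is that of [5]. In Section IV, Theorem 2 shows that under ETH a channel on which joint coding works ideally cannot be efficiently distinguished from one on which nothing beats separate coding. Corollary 1 deduces that $\Phi$ is optimal. Section V treats a fixed regular source of dimension $s$ without side bits. Theorem 3 attains the fraction $\min\{1/2,s/(s+2)\}$ of the optimal signal-to-noise ratio in decibels, up to an additive constant. Theorem 4 shows that a larger fraction is NP-hard to obtain for $s\le2$ and is excluded by ETH for $s>2$.

## II. PRELIMINARIES

### A. Vector Quantizers for Noisy Channels

A channel is a stochastic matrix $p(j|i)$ with rational entries, $1\le i,j\le N$. A rectangular matrix can be brought to this form by repeating inputs or adding unused outputs. A quantizer $Q$ consists of an encoder $Q_C:\mathbb R^k\to\{1,\dots,N\}$ and codevectors $y_1,\dots,y_N$. The source vector $X$ produces the channel input $V=Q_C(X)$ and the output $J$. We write

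$$D(Q)=E\|X-y_J\|^2,\qquad D^*=\inf_QD(Q),\qquad \sigma^2=E\|X-EX\|^2 .$$

For given codevectors, the best encoder maps $x$ to an input $i$ minimizing $\sum_jp(j|i)\|x-y_j\|^2$. In particular, randomized encoders do not help. Our designs output codevectors and use this encoder, so their distortion may be bounded by analyzing any other encoder.

A quantizer *with $b$ side bits* also delivers $b$ bits to the decoder without error. It is an ordinary quantizer for an enlarged channel with $2^bN$ symbols. The least distortion of such quantizers is denoted by $D_b^*$. The benchmark $D^*=D_0^*$ uses no side bits.

### B. Polynomial-Time Design

A design procedure is a randomized algorithm that receives the channel matrix and independent copies $X_1,\dots,X_m$ of $X$. Its running time is measured against $m$, $k$, $N$, and the bit length of the data. We ignore the rounding of source vectors to rationals, which changes a root-mean-square distortion by at most the rounding error.

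We use ETH in its randomized form: no bounded-error algorithm decides the satisfiability of 3CNF formulas with $n$ clauses in time $2^{o(n)}$. By [17], it does not matter whether clauses or variables are counted. Entropies and $\log$ are to base two.

### C. The Function $\Phi$

The function $t+(1-t)\ln(1-t)$ is an increasing convex bijection of $[0,1]$. Let $\Phi$ be its inverse, and put $\Phi(d)=1$ for $d>1$. Then $\Phi$ is concave, $\Phi(d)\le\sqrt{2d}$, and $\Phi(d)\sim\sqrt{2d}$ as $d\to0$. Define

$$\bar\Phi(a,d)=a\,\Phi(d/a),\qquad \bar\Phi(0,d)=0 .$$

This function is jointly concave, homogeneous of degree one, and nondecreasing in each argument. It enters through the following calculation, which is familiar from the equal-revenue distribution in auction theory (see, e.g., [18]).

*Lemma 1:* Let $a\ge0$, and let $G\le a$ be a random variable with finitely many values. Then for some $t\in[0,a]$,

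$$a-tP\{G\ge t\}\le\bar\Phi(a,a-EG).$$

*Proof:* We may assume $a>0$. Let $\rho a$ be the maximum of $tP\{G\ge t\}$ over $[0,a]$. Then

$$EG\le\int_0^a\min\{1,\rho a/t\}\,dt=a\rho(1-\ln\rho).$$

This rearranges to $1-\rho\le\Phi(1-EG/a)$. ∎

## III. EMPIRICAL DESIGN FOR BOUNDED SOURCES

Fix an integer $q\ge2$, and call the numbers $\tau\in\{1/q,2/q,\dots,1\}$ *levels*. For each level, the design builds a source code and a channel code that succeeds with probability about $\tau$.

i) Let $\mathcal Y$ be the set of averages of $q$ training vectors, with repetition allowed. Choose $y_0\in\mathcal Y$ to minimize $\sum_l\|X_l-y_0\|^2$, and put

$$a_l=\|X_l-y_0\|^2,\qquad u(l,y)=\max\{0,\ a_l-\|X_l-y\|^2\}.$$

ii) For each level $\tau$, compute the maximum $\nu_\tau$ of $\sum_i\pi_i$ subject to

$$0\le z_{ij}\le\pi_i,\qquad \sum_iz_{ij}\le1,\qquad \sum_jp(j|i)z_{ij}\ge\tau\pi_i. \tag{1}$$

This is a form of the linear program in [10], [11]. Note that $1\le\nu_\tau\le qN$.

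iii) Compute the maximum $S$ of $\frac1m\sum_{l,\tau,y}\tau\,u(l,y)\mu(l,\tau,y)$, where $y$ ranges over $\mathcal Y$, subject to

$$0\le\mu(l,\tau,y)\le\omega(\tau,y),\qquad\sum_{\tau,y}\mu(l,\tau,y)\le1,\qquad\sum_y\omega(\tau,y)=\nu_\tau. \tag{2}$$

iv) For each level, use the optimal solutions of (1) and (2) to draw $\lceil q\nu_\tau\rceil$ independent *entries*. An entry has three independent parts: a vector $y$ with law $\omega(\tau,\cdot)/\nu_\tau$, an input $i$ with law $\pi/\nu_\tau$, and a tag uniform on $\{1,\dots,q^2\}$. The entry *claims* each output $j$ independently with probability $z_{ij}/\pi_i$.

v) The side bits carry either a level and a tag, or a null message. If exactly one entry with the received level and tag claims the channel output, the decoder emits its vector. In all other cases it emits $y_0$.

The source codes depend on the channel only through the numbers $\nu_\tau$, and the channel codes do not depend on the source.

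*Theorem 1:* Assume that $P\{\|X\|^2\le B\}=1$ and $m\ge3$. For each fixed $q$, the above design runs in polynomial time and uses $b=\lfloor3\log q\rfloor+1$ side bits. For every channel, the resulting quantizer $Q_m$ satisfies

$$E\,D(Q_m)\le\sigma^2\Phi\!\left(\frac{D^*}{\sigma^2}\right)+\frac{9B}{q}+10q^2B\sqrt{\frac{N\ln m}{m}} .$$

*Proof:* Since $|\mathcal Y|\le m^q$ and there are $q^3+1$ side messages, only the distortion bound needs proof. Fix the training set. Let $\sigma_m^2$ and $D^{*}_{\rm emp}$ be the variance and the optimal distortion of its empirical distribution.

We may take each codevector of an empirically optimal quantizer to be the conditional mean of the source given the output. As in [19], replace it by the average of $q$ independent draws from that conditional distribution. This multiplies the expected distortion by $1+1/q$. Hence there are inputs $i_l$ and codevectors $y_j\in\mathcal Y$ such that the numbers $d_l=\sum_jp(j|i_l)\|X_l-y_j\|^2$ have average $\bar d\le(1+1/q)D^*_{\rm emp}$. In the same way, the $a_l$ have average $\bar a\le(1+1/q)\sigma_m^2\le2B$.

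*From a Joint Code to Separate Codes:* Apply Lemma 1 to $G=a_l-\|X_l-y_J\|^2$, where $J$ has law $p(\cdot|i_l)$. We obtain $t_l\in[0,a_l]$ such that the set

$$A_l=\{j:\ a_l-\|X_l-y_j\|^2\ge t_l\}$$

satisfies $t_l\,p(A_l|i_l)\ge a_l-\bar\Phi(a_l,d_l)$. Let $\tau_l$ be $p(A_l|i_l)$ rounded down to a multiple of $1/q$.

Fix a level $\tau$ and consider the sets $A_l$ with $\tau_l=\tau$. Suppose that weights $f_l\ge0$ form a fractional packing of these sets, that is, $\sum_{l:j\in A_l}f_l\le1$ for every $j$. Then

$$\pi_i=\sum_{l:\,i_l=i}f_l,\qquad z_{ij}=\sum_{l:\,i_l=i,\ j\in A_l}f_l$$

satisfy (1), so $\sum_lf_l\le\nu_\tau$. By linear programming duality there is a fractional cover of the same sets: numbers $c_j\ge0$ with $\sum_jc_j\le\nu_\tau$ and $\sum_{j\in A_l}c_j\ge1$ whenever $\tau_l=\tau$.

Choose $\omega(\tau,y)\ge\sum_{j:y_j=y}c_j$ with total $\nu_\tau$. For each $l$ with $\tau_l=\tau$, we can now choose a probability vector $\mu(l,\tau,\cdot)\le\omega(\tau,\cdot)$ supported on $\{y_j:j\in A_l\}$. On this set $u(l,y)\ge t_l$. Doing so for all levels gives a feasible point of (2). By concavity of $\bar\Phi$,

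$$S\ge\frac1m\sum_l\tau_lt_l\ge\bar a-\bar\Phi(\bar a,\bar d)-\frac{\bar a}q. \tag{3}$$

*The Training Distortion:* Return to the optimal solutions used by the design. Let $W_l$ be the largest value of $\tau u(l,y)$ among the entries. For $t>0$, let $M_t\le1$ be the sum of $\mu(l,\tau,y)$ over the pairs with $\tau u(l,y)>t$. Since $\mu\le\omega$,

$$P\{W_l>t\}\ge1-e^{-qM_t}\ge(1-1/q)M_t .$$

Integrating over $t$ gives $\frac1m\sum_lEW_l\ge(1-1/q)S$.

Encode $X_l$ by the null message if $W_l=0$. Otherwise send the input, level, and tag of the first entry attaining $W_l$. The choice of entry depends only on the vectors that were drawn. By (1), the chosen entry claims the output with probability at least $\tau$. Each other entry of its level has the same tag and claims that output with probability at most $1/(q^2\nu_\tau)$. There are at most $q\nu_\tau$ such entries, so interference has probability at most $1/q$. It costs at most $4B$ when it occurs.

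Using (3) and $S\le\bar a$, the expected training distortion is therefore at most

$$\bar a-\Big(1-\frac1q\Big)S+\frac{4B}q\le\bar\Phi(\bar a,\bar d)+\frac{8B}q\le\bar\Phi(\sigma_m^2,D^*_{\rm emp})+\frac{9B}q .$$

We have $E\sigma_m^2\le\sigma^2$ and $ED^*_{\rm emp}\le D^*$. By Jensen's inequality, the average of this bound over training sets is at most $\bar\Phi(\sigma^2,D^*)+9B/q$.

*The Test Distortion:* We use sample compression [20]. The decoder is specified by a sequence of $r=q2^bN\le2q^4N$ training indices. For a fixed sequence, the training vectors not listed in it are independent of the decoder, and the loss under the best encoder lies in $[0,4B]$. Hoeffding's lemma and the maximal inequality over the $m^r$ sequences bound the expected excess of test over training distortion by

$$\frac{4Br}m+2B\sqrt{\frac{2r\ln m}m}.$$

If $r\le m$, this is at most $10q^2B\sqrt{N\ln m/m}$. If $r>m$, the bound of the theorem exceeds $4B$ and holds trivially. ∎

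## IV. THE LIMIT OF POLYNOMIAL-TIME DESIGN

In this section the components of $X$ are i.i.d. with a fixed distribution of unit variance, so $\sigma^2=k$. Their distortion-rate function $\Delta(R)$ is continuous and convex, with $\Delta(0)=1$ and $\Delta(R)\downarrow0$ as $R\to\infty$.

Let $C$ be a random variable with finitely many positive rational values and rational probabilities. Think of a channel that can carry $kC$ bits, where only the receiver learns $C$. A transmitter that knew $C$ would attain the per-letter distortion $E\Delta(C)$. Separate coding at the best fixed rate attains

$$\Delta_{\rm sep}=\min_{R\ge0}\big[P\{C\ge R\}\Delta(R)+P\{C<R\}\big].$$

*Theorem 2:* Fix the component distribution, the law of $C$, and $\epsilon>0$. A 3CNF formula with $n$ clauses can be converted deterministically, in time $2^{\sqrt n(\log n)^{O(1)}}$, into a dimension $k$ and a channel with $N\ge2^k$ symbols. Here $k\to\infty$ with $n$, and for large $n$ the following hold.

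a) If the formula is satisfiable, then $D^*\le k(E\Delta(C)+\epsilon)$.

b) If it is not, then $D_b^*\ge k(\Delta_{\rm sep}-\epsilon)$ for every $b\le\sqrt k$.

We first draw the consequence for design.

*Corollary 1:* Assume ETH, and fix the component distribution, $d\in(0,1)$, $\epsilon>0$, and $b$. No polynomial-time algorithm distinguishes channels with $D^*\le d\sigma^2$ from channels with $D_b^*\ge(\Phi(d)-\epsilon)\sigma^2$. For $X$ uniform on $\{-1,1\}^k$, no design running in time polynomial in the size of the channel and using $b$ side bits has expected distortion at most $(\Phi(d)-2\epsilon)\sigma^2$ on all channels with $D^*\le d\sigma^2$.

*Proof:* Take $d'$ slightly below $d$, and let $\rho=1-\Phi(d')$. Let $G\in[\rho,1]$ satisfy $P\{G\ge t\}=\rho/t$ for $\rho\le t\le1$. Then $EG=1-d'$ and $\max_ttP\{G\ge t\}=\rho$. For any $\eta>0$ we can choose $C$, coupled with $G$, so that $|1-\Delta(C)-G|\le\eta$ with probability at least $1-\eta$. It follows that

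$$E\Delta(C)\le d'+2\eta,\qquad\Delta_{\rm sep}\ge\Phi(d')-2\eta .$$

With $d-d'$ and then $\eta$ small enough, Theorem 2 turns a polynomial-time test into a $2^{o(n)}$ algorithm for satisfiability.

For the binary source, the distortion of a quantizer can be computed in polynomial time because $2^k\le N$. On a channel with $D^*\le d\sigma^2$, Markov's inequality shows that a design of the stated kind gives distortion below $(\Phi(d)-\epsilon)\sigma^2$ with probability at least $\epsilon$. Repeating the design would give the forbidden test. ∎

The binary source has $B=\sigma^2$, so Corollary 1 matches Theorem 1 at every $d\in(0,1)$.

*The Masking Channel:* To prove Theorem 2 we build a channel that adds a mask to the message. The mask is computed from pieces of an assignment to the formula, which are supplied with the input. If all inputs draw their pieces from one satisfying assignment, the decoder can remove the mask. We start with a dense form of the PCP theorem, proved in the Appendix from known results.

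*Lemma 2:* There is a constant $\epsilon_1>0$ with the following property. From a formula with $n$ clauses one can compute in polynomial time a number $K=2^\kappa$ with $\sqrt n\le K\le\sqrt n(\log n)^{O(1)}$, a set $\Gamma=\{0,1\}^{\Theta(K)}$, and a polynomial-time test of *compatibility* between two elements of $\{1,\dots,K\}\times\Gamma$. If the formula is satisfiable, some map $\psi:\{1,\dots,K\}\to\Gamma$ makes $(\xi,\psi(\xi))$ and $(\xi',\psi(\xi'))$ compatible for all $\xi,\xi'$. Otherwise every map fails on at least $\epsilon_1K^2$ pairs $(\xi,\xi')$.

We call $1,\dots,K$ *questions* and the elements of $\Gamma$ *answers*. Fix an integer $h_0$. For $1\le h\le h_0+1$ put

$$t_h=\kappa^h,\qquad\delta_h=\kappa^{1/2-h},\qquad w_h=\kappa^{(h_0+2)(h_0+2-h)},$$

and let $A=w_1^4$ and $\lambda=w_1^6$. For $h\le h_0$, as $n\to\infty$,

$$t_h\delta_h\to\infty,\qquad t_h\delta_{h+1}\to0,\qquad t_h(\kappa+w_{h+1})=o(w_h),\qquad A\kappa=o(\lambda). \tag{4}$$

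A *label* is a binary string $g$ of a prescribed length $\Theta(\lambda)$. The extractor of Guruswami, Umans, and Vadhan [21] gives a polynomial-time map

$${\rm Ext}(g,e)\in\{1,\dots,K\}^A,$$

where the seed $e$ takes $\lambda^{O(1)}$ values, with the following property. If $g$ is uniform on any set of at least $2^{2A\kappa}$ labels and $e$ is uniform and independent, then ${\rm Ext}(g,e)$ is within total variation $1/4$ of uniform. The use of extractors to amplify hardness follows [22].

An answer sequence $(\alpha_1,\dots,\alpha_A)$ is *valid* for the questions $(\xi_1,\dots,\xi_A)$ if the pairs $(\xi_a,\alpha_a)$ are pairwise compatible. A channel *input* consists of a label $g$ and, for every seed $e$, a valid answer sequence for ${\rm Ext}(g,e)$. An input thus has $\kappa^{O(1)}$ *cells* $(e,a)$, each holding a question and an answer. If there are no inputs, the formula is unsatisfiable, and our reductions simply return a channel with identical rows.

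Designate a substring of the label as the *message*. Its length $\ell$ must be a multiple of $w_1$. The *masking channel of scale $h\le h_0$* cuts the message into digits $g_1,g_2,\dots$ of $w_h$ bits and runs $\ell/w_h$ independent rounds. In round $r$ it reads $t_h$ independent uniform cells, obtaining questions $\boldsymbol\xi_r$ and answers $\boldsymbol\alpha_r$. It draws a uniform $\mathrm{GF}(2)$-linear map $F_r:\Gamma^{t_h}\to\{0,1\}^{w_h}$ and outputs

$$J_r=(F_r,\boldsymbol\xi_r,Z_r),\qquad Z_r=g_r\oplus F_r(\boldsymbol\alpha_r).$$

The transition matrix can be written down in time $2^{K\kappa^{O(1)}}$.

If the formula is satisfiable, every label has an input whose answers are given by $\psi$. When only these inputs are used, the decoder computes $\boldsymbol\alpha_r$ from $\boldsymbol\xi_r$ and recovers the message without error.

To treat the other case, let $\Lambda\subset\Gamma$ be a list of at most $2^{w_h}$ answers. The *$h$-cluster* of $\Lambda$ is the set of inputs in which at most a fraction $\delta_h$ of the cells hold answers outside $\Lambda$. Every $(h+1)$-cluster lies inside an $h$-cluster. For large $n$, every input belongs to the $h$-cluster of its own answers. The next lemma is also proved in the Appendix.

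*Lemma 3:* If the formula is unsatisfiable and $n$ is large, the inputs in any $1$-cluster carry fewer than $2^{2A\kappa}$ distinct labels.

The following lemma shows how clusters control the information that crosses the channel. Its $o(\lambda)$ terms are uniform over all distributions satisfying the hypotheses.

*Lemma 4:* Let $J$ be the output of the masking channel of scale $h$ for a random input $V$, and fix $\gamma>0$.

a) If the formula is unsatisfiable and $V$ is confined to a union of at most $2^\beta$ $(h+1)$-clusters, then $I(V;J)\le\beta+o(\lambda)$.

b) Suppose that every $h$-cluster has probability at most $2^{-\ell-2\gamma\lambda}$. If $U\to V\to J$ is a Markov chain and $U$ takes at most $2^{\gamma\lambda}$ values, then $I(U;J)=o(\lambda)$.

*Proof:* a) Let $T$ specify the first of the given clusters that contains $V$, together with the label of $V$. Lemma 3 gives $H(T)\le\beta+2A\kappa$. The maps $F_r$ are independent of $V$, so

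$$I(V;J)\le H(T)+\sum_rH(\boldsymbol\xi_r,Z_r\mid T,F_r).$$

With probability at least $1-t_h\delta_{h+1}$, all answers read in round $r$ lie in the list of the cluster. In that event $Z_r$ has at most $2^{t_hw_{h+1}}$ possible values given $T$ and $F_r$. Each summand is therefore at most

$$t_h\kappa+1+t_hw_{h+1}+t_h\delta_{h+1}w_h,$$

which is $o(w_h)$ by (4). There are $O(\lambda/w_h)$ summands.

b) First consider a single round, under any law of $V$ that gives each $h$-cluster probability at most $2^{-\gamma\lambda/4}$. Let $\Lambda$ consist of the answers that occur in a uniform cell of $V$ with probability at least $2^{-w_h}$. Then $|\Lambda|\le2^{w_h}$. Let $\mathcal E$ be the event that some answer read in the round is outside $\Lambda$. We have

$$1-P(\mathcal E)\le2^{-\gamma\lambda/4}+(1-\delta_h)^{t_h}=o(1).$$

Given $\mathcal E$, each value of $\boldsymbol\alpha_r$ has probability at most $2^{1-w_h}$.

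We now use the collision argument of the leftover hash lemma [23]. Take two independent copies of $(\boldsymbol\alpha_r,g_r)$ conditioned on $\mathcal E$, and apply the same $F_r$ to both. If the answers differ, the two values of $Z_r$ agree with probability $2^{-w_h}$. The overall collision probability is thus at most $2^{2-w_h}$. Shannon entropy dominates collision entropy, so Jensen's inequality gives

$$H(Z_r\mid F_r)\ge P(\mathcal E)(w_h-2)=(1-o(1))w_h. \tag{5}$$

Now let $T_r=(U,J_1,\dots,J_{r-1})$. Fix $F_1,\dots,F_{r-1}$, which leaves the law of $V$ unchanged. By (4), for large $n$ the variable $T_r$ then takes at most $2^{\ell+3\gamma\lambda/2}$ values. The values of probability below $2^{-\ell-7\gamma\lambda/4}$ have total probability $o(1)$. Given any other value, each $h$-cluster has probability at most $2^{-\gamma\lambda/4}$, and (5) applies. Hence

$$I(U;J_r\mid J_1,\dots,J_{r-1})\le t_h\kappa+w_h-H(Z_r\mid F_r,T_r)=o(w_h).$$

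Summing over the rounds proves b). ∎

*Proof of Theorem 2:* Suppose that two component distributions can be coupled with root-mean-square difference $\eta$. An encoder can simulate either from the other, so their values of $\sqrt{D_b^*/k}$, and of $\sqrt{\Delta(R)}$, differ by at most $\eta$. We may therefore assume that the source alphabet is finite.

Let $R_1,R_2,\dots$ be the values of $C$, and let $\bar R\ge1+\max_aR_a$ be an integer. Let $\gamma\le1/16$ be the reciprocal of a large integer. Set $h_0=\bar R/\gamma$ and $k=\lambda$. The label is a concatenation of messages, one for each $R_a$, of lengths $\ell_a=w_1\lfloor R_ak/w_1\rfloor$.

The channel draws a state $a$ with probability $P\{C=R_a\}$ and an independent scale $h$ uniform on $\{1,\dots,h_0\}$. It outputs $a$, $h$, and the result of sending the $a$th message through the masking channel of scale $h$. Its size is as claimed.

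If the formula is satisfiable, let the $a$th message be the index of $X$ in an optimal source code with $2^{\ell_a}$ codevectors. The decoder recovers this message in state $a$. Part a) follows from the source coding theorem.

Assume now that the formula is unsatisfiable, and fix any quantizer with $b\le\sqrt k$ side bits. All error terms below are uniform over quantizers.

*A Conditional Converse:* Let $\mathcal E$ be an event whose probability is bounded away from zero. Let $U$ be a subvector of $X$ with $k'=\Theta(k)$ components, and let $\hat U$ be its reproduction. We claim that, under the conditional law given $\mathcal E$,

$$I(U;\hat U)\le k'R+o(k)\quad\Longrightarrow\quad E\|U-\hat U\|^2\ge k'(\Delta(R)-o(1)). \tag{6}$$

The conditional law of $U$ has divergence at most $-\log P(\mathcal E)=O(1)$ from its original product law. This divergence equals $\sum_iH(U_i)-H(U)$ plus the sum of the divergences of the marginals, so both quantities are $O(1)$. For a uniformly chosen component $i$, the law of $U_i$ therefore tends to the source law, and $I(U_i;\hat U,i)\le R+o(1)$. Now (6) follows from the uniform continuity of $\Delta$ in the rate and in the source law.

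*Classifying the Inputs:* For each $h\le h_0+1$, order the $h$-clusters greedily, choosing at each step one that covers the most remaining probability of $V$. Let $n_h(v)$ be the position of the first cluster containing $v$. The probability newly covered at step $r$ is at most $1/r$. Thus for every $h$-cluster $\mathcal C$ and every $r\ge1$,

$$P\{V\in\mathcal C,\ n_h(V)\ge r\}\le1/r. \tag{7}$$

Define

$$\beta_h(v)=\min\left\{\bar R,\ \gamma\left\lfloor\frac{\log n_h(v)}{\gamma k}\right\rfloor\right\},$$

and classify inputs by the vector $(\beta_1,\dots,\beta_{h_0+1})$. The number of classes is bounded. After discarding classes of total probability at most $\gamma$, each remaining class has probability bounded away from zero. Condition on one of them. Then:

i) by (7), every $h$-cluster has probability at most $2^{-\beta_hk+O(1)}$;

ii) if $\beta_{h+1}<\bar R$, then $V$ is confined to at most $2^{(\beta_{h+1}+\gamma)k}$ $(h+1)$-clusters.

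Each $(h+1)$-cluster lies in an $h$-cluster, and the $\beta_h$ are multiples of $\gamma$. So for large $n$, i) and ii) imply $\beta_{h+1}+\gamma-\beta_h\ge0$. The sum of these quantities over $h\le h_0$ is at most $\bar R+h_0\gamma=2h_0\gamma$. Consequently, all but a fraction $2\sqrt\gamma$ of the scales satisfy

$$\beta_{h+1}+\gamma\le\beta_h+\sqrt\gamma. \tag{8}$$

*The Distortion at One Scale:* Fix a scale satisfying (8), and put $R=\max\{0,\beta_h-3\gamma\}$. Note that the side bits add at most $b=o(k)$ to any mutual information.

Suppose that the state has $R_a\le R$. By i), the hypothesis of Lemma 4b) holds. Split $X$ into a bounded number of subvectors of length $\Theta(k)$, each taking at most $2^{\gamma k}$ values. Each has mutual information $o(k)$ with its reproduction. By (6), the per-letter distortion is at least $1-o(1)$.

Suppose that $R_a>R$. Then (8) gives $\beta_{h+1}+\gamma\le R+4\sqrt\gamma<\bar R$. By ii), Lemma 4a), and (6), the per-letter distortion is at least $\Delta(R+4\sqrt\gamma)-o(1)$.

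Convexity gives $\Delta(R+4\sqrt\gamma)\ge\Delta(R)-1+\Delta(4\sqrt\gamma)$. Averaging over states, scales, and classes, we obtain

$$\frac{D_b^*}k\ge(1-\gamma)(1-2\sqrt\gamma)\big(\Delta_{\rm sep}-1+\Delta(4\sqrt\gamma)\big)-o(1).$$

Part b) follows by taking $\gamma$ small. ∎

## V. HIGH-RESOLUTION DESIGN WITHOUT SIDE BITS

The dimension in Theorem 2 grows with the channel. We now keep the source fixed and allow no side bits. Let $s>0$ be rational. We call $X$ *regular of dimension $s$* if $\|X\|\le1$ almost surely and, for some constant $c\ge1$:

i) $P\{\|X-y\|\le r\}\le cr^s$ for all $y$ and all $r>0$;

ii) for every integer $L\ge1$, the support of $X$ can be partitioned into at most $L$ Borel sets of diameter at most $cL^{-1/s}$.

After scaling, any source in $\mathbb R^k$ with bounded density and bounded support is regular of dimension $k$. Put

$$\theta(s)=\min\left\{\frac12,\ \frac s{s+2}\right\}.$$

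Thus $\theta(1)=1/3$, and $\theta(k)=1/2$ for all $k\ge2$.

*Theorem 3:* For each $s$ there is a polynomial-time design without side bits such that, for every regular source of dimension $s$ and every channel,

$$E\,D(Q_m)\le c_1\big[(D^*)^{\theta(s)}+m^{-2/(s+2)}\big],$$

where $c_1$ depends only on $s$ and $c$.

*Proof:* Draw $M$ codewords independently from an input distribution $\pi$. As in [9], the expected average error probability of maximum-likelihood decoding is

$$e_M(\pi)=1-\frac1M\sum_j\int_0^1\Big[1-\big(1-\pi\{i:p(j|i)>t\}\big)^M\Big]dt .$$

Each integral is a finite sum. Replace the convex function $(1-x)^M$ by its linear interpolant on a grid of mesh $1/(Nm)$. This raises $e_M$ by at most $1/m$, so a linear program minimizes $e_M$ to within $1/m$.

To bound the minimum, take any quantizer $Q$ and use $Q_C(X_1'),\dots,Q_C(X_M')$ as codewords, where the $X_a'$ are independent copies of $X$. Decode to the index whose $X_a'$ is nearest to $y_J$. (The use of source vectors as channel codewords appears in [24].) Maximum-likelihood decoding does at least as well. With $\rho=\min\{1,2/s\}$, condition i) and Jensen's inequality give

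$$\min_\pi e_M(\pi)\le\inf_QE\min\{1,cM\|X-y_J\|^s\}\le(cM)^\rho(D^*)^{s\rho/2}. \tag{9}$$

The design has three steps.

i) For each $L\le m$, draw a code of size $2L$ from a nearly optimal $\pi$, and compute its average error probability $\hat e_L$.

ii) Choose $L$ to minimize $L^{-2/s}+\hat e_L+L/m$ within a factor of two. Keep the $L$ most reliable codewords. Each has error probability at most $2\hat e_L$.

iii) Select $L$ training vectors by the farthest-point rule [25]: start with the first, and repeatedly add the one farthest from those already selected, breaking ties by position. Assign them to the $L$ codewords. If the decoder decides on a discarded codeword, it emits $0$.

The number $L$ is independent of the training set. Insert the test vector $X$ at a uniform position in the training sequence and run step iii) on all $m+1$ vectors. By exchangeability, $X$ is selected with probability $L/(m+1)$. If it is not selected, the codebook is unchanged. In that case $X$ lies within $cL^{-1/s}$ of the codebook, since otherwise there would be $L+1$ points of the support at mutual distances greater than $cL^{-1/s}$. Hence, given the channel code, the expected distortion is at most

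$$c^2L^{-2/s}+4L/m+8\hat e_L .$$

By (9) and the choice of $L$, the overall expected distortion is at most a constant times

$$\min_{1\le L\le m}\big[L^{-2/s}+L^\rho(D^*)^{s\rho/2}+L/m\big].$$

Taking $L=\lfloor\min\{(D^*)^{-s\theta(s)/2},\,m^{s/(s+2)}\}\rfloor$ completes the proof. ∎

The next result shows that the exponent is sharp for each regular source individually.

*Theorem 4:* Fix a regular source of dimension $s$ and $0<\eta<1/2$. Given a channel and a number $\delta\in(0,1)$, consider the problem of distinguishing

$$D^*\le\delta\qquad\text{from}\qquad D^*\ge\delta^{\theta(s)+\eta}.$$

If $s\le2$, the problem is NP-hard. If $s>2$, it has no polynomial-time algorithm under ETH. Both statements hold for instances with $\delta\to0$ and $\delta\ge N^{-O(1)}$.

Suppose that the source can be sampled efficiently, as can the uniform distribution on a cube. The distortion of a given quantizer can then be estimated to within $\delta$ in polynomial time. Under ETH, it follows that no design running in time polynomial in the size of the channel guarantees expected distortion $O((D^*)^{\theta'})$ for any $\theta'>\theta(s)$.

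*Proof:* We will twice use a consequence of condition i). Any $M$ balls of radius $(4cM)^{-1/s}$ have total probability at most $1/4$. Therefore, if a reproduction $\hat X$ takes at most $M$ values on an event of probability at least $1/2$, then

$$E\|X-\hat X\|^2\ge\tfrac14(4cM)^{-2/s}. \tag{10}$$

*The Case $s\le2$:* For every $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\gamma}$ from those with no independent set larger than $a=\lfloor n^\gamma\rfloor$ [22]. Let the vertices be the channel inputs. On input $v$, the channel draws a uniform vertex $v'$. It outputs the unordered pair $\{v,v'\}$ if this is an edge, and outputs $v$ otherwise. An independent set is a zero-error code, so in the first case $D^*=O(n^{-2(1-\gamma)/s})$.

In the second case, fix an encoder and its optimal decoder, and put $L=n^{s/(s+2)}$. Call an input *light* if its probability is at most $1/L$. If the light inputs have total probability below $1/2$, then (10) gives $D(Q)=\Omega(L^{-2/s})$, even for a decoder that sees the input.

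Assume that they have probability at least $1/2$. Writing each conditional variance as half a mean squared difference gives

$$D(Q)=\frac12E\left[\|X-X'\|^2\sum_j\frac{p(j|V)\,p(j|V')}{P\{J=j\}}\right], \tag{11}$$

where $(X',V')$ is an independent copy of $(X,V)$ and the sum is over outputs of positive probability. If $V$ and $V'$ are light and adjacent, their edge contributes at least $L/(2n)$ to the sum.

Condition both copies on being light. Among $a+1$ vertices, two are equal or adjacent. By a union bound over $a+1$ independent draws, $V$ and $V'$ are equal or adjacent with probability at least $a^{-2}$. They are equal with probability at most $2/L$, which is $o(a^{-2})$ for small $\gamma$. For $r=(8ca^2)^{-1/s}$, the event $\|X-X'\|\le r$ has probability at most $a^{-2}/4$. So (11) yields

$$D(Q)=\Omega\big(r^2a^{-2}L/n\big).$$

Since $L/n=L^{-2/s}=n^{-2/(s+2)}$, in both situations

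$$D(Q)=\Omega\big(n^{-2/(s+2)-(2+4/s)\gamma}\big).$$

Take $\delta$ within a factor of two of $n^{-2(1-2\gamma)/s}$, and take $\gamma$ small.

*The Case $s>2$:* Use the inputs of Section IV with $h_0=1$ and labels of $2\lambda$ bits. Put $L=2^\lambda$. With probability $\zeta=2^{-\lceil2\lambda/s\rceil}$, the channel sends the first half of the label through the masking channel of scale $1$. Otherwise it outputs the whole label. The decoder learns which of the two occurred.

Suppose that the formula is satisfiable. Take a fine partition of the support into at most $L^2/2$ sets and a coarse one into at most $L/2$ sets, as in condition ii). Assign each fine set to a coarse set that it meets. Split the resulting collections into groups of at most $L$ fine sets. This needs at most $L$ groups, each of diameter $O(L^{-1/s})$. Let the first half of the label name the group and the second half name the fine set within it. Then

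$$D^*=O(L^{-4/s}+\zeta L^{-2/s})=O(L^{-4/s}).$$

Suppose that the formula is unsatisfiable, and fix a quantizer. Call a label light if its probability is at most $L^{-1-3\gamma}$. If the light labels have total probability below $1/2$, apply (10) to the case in which the channel outputs the label. This gives $D(Q)=\Omega(L^{-2(1+3\gamma)/s})$.

Otherwise, condition on a light label and on the use of the masking channel. By Lemma 3, for large $n$ each $1$-cluster has probability at most

$$2^{2A\kappa+1}L^{-1-3\gamma}\le2^{-\lambda-2\gamma\lambda}.$$

Partition the support into at most $\lfloor L^\gamma\rfloor$ sets of diameter at most $r=c\lfloor L^\gamma\rfloor^{-1/s}$, and let $U$ be the set containing $X$. Lemma 4b) gives $I(U;J)=o(\lambda)$.

Consider the event that $y_J$ is within distance $r$ of $U$. If $U$ and $J$ were independent, its probability would be at most $2c(2r)^s=O(L^{-\gamma})$. By the data processing inequality for divergence, its actual probability is at most

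$$\frac{I(U;J)+1}{\gamma\lambda-O(1)}=o(1).$$

Hence $D(Q)=\Omega(\zeta r^2)=\Omega(L^{-2(1+\gamma)/s})$.

In both situations $D(Q)=\Omega(L^{-2(1+3\gamma)/s})$. Take $\delta$ within a factor of two of $L^{-4(1-\gamma)/s}$, and take $\gamma$ small. ∎

## VI. CONCLUSION

Assuming ETH, we have determined the worst-case cost of computational feasibility in noisy channel quantizer design in two settings. For bounded sources with a constant number of side bits, the cost is described by the curve $\Phi$. For a fixed regular source without side bits, it is described by the exponent $\theta(s)$. In both settings the best guarantee is attained by separate source and channel codes. The further gain of joint coding can be large, but no polynomial-time method can secure it on every channel, even with full knowledge of the source.

The exact curve for general bounded sources without side bits remains open. So does the question of whether ETH can be replaced by NP-hardness in Corollary 1 and in Theorem 4 for $s>2$. Better guarantees may hold for structured channels. We have also not determined whether the channel-optimized Lloyd iteration attains our guarantees from a standard initialization. It does attain the guarantee on training distortion proved in Section III when started from the design given there, since it never increases that distortion.

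## APPENDIX
## PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2:* Dinur's quasilinear PCP theorem, together with her degree reduction [26], gives constants $\epsilon_0>0$ and $d_0$ and a polynomial-time reduction with the following properties. It maps the formula to a system of constraints, each on an ordered pair of distinct variables over a fixed alphabet. There are $n'\le n(\log n)^{O(1)}$ variables, each in at most $d_0$ constraints. The system is satisfiable if the formula is. Otherwise every assignment violates at least $\epsilon_0n'$ constraints. By taking disjoint copies we may assume $n'\ge n$.

We group the variables into about $\sqrt{n'}$ blocks, following the birthday repetition idea of [27] in the partition form of [28]. Let $K$ be the power of two with $\sqrt{n'}\le K<2\sqrt{n'}$. Place the variables into $K$ blocks one at a time. Call a block full if it has $2K$ variables. Call a pair of blocks, possibly equal, saturated if at least $8d_0^2$ constraints join them.

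At most $K/2$ blocks are full. Each block meets at most $2Kd_0$ constraints, so it is in at most $K/(4d_0)$ saturated pairs. The next variable can therefore be placed in a block that is not full and forms no saturated pair with the block of any neighbor already placed. At the end, at most $9d_0^2$ constraints join any pair of blocks.

Let an answer to question $\xi$ encode an assignment to block $\xi$. Declare $(\xi,\alpha)$ compatible with $(\xi',\alpha')$ if these assignments satisfy every constraint whose first variable is in $\xi$ and whose second is in $\xi'$. A satisfying assignment gives the required $\psi$. In the unsatisfiable case, every $\psi$ fails on at least $\epsilon_0n'/(9d_0^2)\ge\epsilon_0K^2/(36d_0^2)$ pairs. ∎

*Proof of Lemma 3:* Write $w=w_1$, and fix a list $\Lambda$ with $|\Lambda|\le2^w$. Let $\mathcal B$ be the set of question sequences in $\{1,\dots,K\}^A$ that have a valid answer sequence with at most $\sqrt{\delta_1}A$ entries outside $\Lambda$. We first show that $|\mathcal B|\le K^A/2$, using the conditioning method of [29].

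Suppose that $|\mathcal B|>K^A/2$. Draw a uniform member of $\mathcal B$, attach such an answer sequence, and permute the positions uniformly at random. Replace each answer outside $\Lambda$ by a blank. The resulting pairs $Y_a=(\xi_a,\alpha_a)$ are exchangeable. Also,

$$H(\xi_1,\dots,\xi_A)\ge A\kappa-1,\qquad H(Y_a)\le\kappa+w+1 .$$

Write $Y^r=(Y_1,\dots,Y_r)$. By exchangeability,

$$I(Y_{r+1};Y_{r+2}\mid Y^r)=H(Y_{r+1}\mid Y^r)-H(Y_{r+2}\mid Y^{r+1}).$$

These terms telescope, so for some $r<w^2$,

$$I(Y_{r+1};Y_{r+2}\mid Y^r)\le\frac{\kappa+w+1}{w^2}=o(1). \tag{12}$$

Exchangeability and subadditivity also give

$$(A-r)H(\xi_{r+1}\mid Y^r)\ge A\kappa-1-r(\kappa+w+1).$$

Since $A=w^4$, it follows that

$$H(\xi_{r+1}\mid Y^r)\ge\kappa-o(1). \tag{13}$$

Draw $Y^r$. Then, independently for each question $\xi$, draw $\psi(\xi)$ from the conditional law of $\alpha_{r+1}$ given $Y^r$ and $\xi_{r+1}=\xi$. Use a blank if this law is undefined. Let $\xi,\xi'$ be independent uniform questions, which coincide with probability $1/K$. By (12), (13), and Pinsker's inequality, the law of

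$$\big((\xi,\psi(\xi)),(\xi',\psi(\xi'))\big)$$

is within total variation $o(1)$ of that of $(Y_{r+1},Y_{r+2})$. With probability at least $1-2\sqrt{\delta_1}$, the latter pair contains no blank and is therefore compatible. Hence some $\psi$, with its blanks filled arbitrarily, fails on only $o(K^2)$ pairs. This contradicts Lemma 2, so $|\mathcal B|\le K^A/2$.

Now let $g$ be the label of an input in the $1$-cluster of $\Lambda$. By Markov's inequality, ${\rm Ext}(g,e)\in\mathcal B$ for at least a fraction $1-\sqrt{\delta_1}$ of the seeds. If there were at least $2^{2A\kappa}$ such labels, the extractor property would bound the average of these fractions by $1/2+1/4$. This is impossible for large $n$. ∎

## REFERENCES

[1] H. Kumazawa, M. Kasahara, and T. Namekawa, "A construction of vector quantizers for noisy channels," *Electron. Commun. Japan*, vol. 67-B, 1984.

[2] N. Farvardin, "A study of vector quantization for noisy channels," *IEEE Trans. Inform. Theory*, vol. 36, 1990.

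[3] K. Zeger and A. Gersho, "Pseudo-Gray coding," *IEEE Trans. Commun.*, vol. 38, 1990.

[4] X. Wu, H. D. Mittelmann, X. Wang, and J. Wang, "On computation of performance bounds of optimal index assignment," *IEEE Trans. Commun.*, vol. 59, 2011.

[5] T. Linder, G. Lugosi, and K. Zeger, "Empirical quantizer design in the presence of source noise or channel noise," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[6] M. J. Sabin and R. M. Gray, "Global convergence and empirical consistency of the generalized Lloyd algorithm," *IEEE Trans. Inform. Theory*, vol. 32, 1986.

[7] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for $k$-means clustering," *Comput. Geom.*, vol. 28, 2004.

[8] J.-H. Lin and J. S. Vitter, "$\epsilon$-approximations with minimum packing constraint violation," in *Proc. ACM Symp. Theory of Computing*, 1992.

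[9] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[11] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[12] O. Fawzi and P. Fermé, "Broadcast channel coding: Algorithmic aspects and non-signaling assistance," arXiv:2310.05515.

[13] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[14] S. T. Jose and A. A. Kulkarni, "Linear programming-based converses for finite blocklength lossy joint source-channel coding," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[15] B. Hochwald and K. Zeger, "Tradeoff between source and channel coding," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

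[16] C. T. K. Ng, D. Gündüz, A. J. Goldsmith, and E. Erkip, "Distortion minimization in Gaussian layered broadcast coding with successive refinement," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[18] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *J. Econ. Theory*, vol. 172, 2017.

[19] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," in *Proc. ACM Symp. Computational Geometry*, 1994.

[20] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, Univ. of California, Santa Cruz, 1986.

[21] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

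[22] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.

[23] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM Symp. Theory of Computing*, 1989.

[24] M. Agarwal, A. Sahai, and S. Mitter, "Coding into a source: A direct inverse rate-distortion theorem," in *Proc. Allerton Conf.*, 2006.

[25] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, 1985.

[26] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[27] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. IEEE Conf. Computational Complexity*, 2014.

[28] Y. Babichenko, C. Papadimitriou, and A. Rubinstein, "Can almost everybody be almost happy?" in *Proc. Innovations in Theoretical Computer Science*, 2016.

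[29] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.
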